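# Attributed Graph Clustering in Collaborative Settings: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kCAGC protocol clusters an attributed graph whose features are split among $L$ participants by intersecting their local clusters. Its main theorem asserts that, under center separation with constant $c$ and a restricted proximity condition, at most $(L\epsilon+O(Lc^{-4}))n$ nodes are misclassified, and none if $\epsilon=0$.

We show that this theorem is false as stated, so it has no proof at full strength. A planar example meets every hypothesis with $\epsilon=0$ and forces $n/(18c^2)$ errors. We then give an elementary, self-contained proof of a corrected theorem. Under the original hypotheses, the error rate is of order $c^{-2}$. Both original conclusions hold when proximity is required of the virtual nodes that the protocol clusters.

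**Index Terms:** attributed graph clustering, $k$-means, collaborative learning, proximity condition

## 1 Introduction

Attributed graphs describe objects by their links and their features, and the features often belong to different organizations. Clustering such data jointly is expensive if the organizations must communicate about every node. Ding et al. [2] reduce this cost for $k$-means by clustering each block of features locally and then clustering a weighted grid of local centers. Zhang et al. [1] combine such a grid with graph filtering and secure aggregation in their protocol kCAGC. Their Theorem 1 claims that it recovers the target clusters.

However, the grid discards information. Consider two companies that each sort their customers into "high" and "low". One customer is very high for the first company and slightly low for the second. Another is slightly high for the first and very low for the second. The combined data separate these customers clearly, but their local labels agree, so kCAGC must put them together. The hypotheses of [1] allow this situation.

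We therefore cannot give a simpler proof of the theorem as printed. We refute it and prove a corrected version directly. The argument in [1] imports the guarantee of Awasthi and Sheffet [3], who in turn refer to the method of Kumar and Kannan [4] for exact recovery. Our proof invokes neither result. Its only outside tool beyond elementary linear algebra is the Eckart–Young theorem.

This paper makes three contributions.

- We give a counterexample to both conclusions of [1, Theorem 1].
- We prove an error bound under the unchanged hypotheses, with the best possible dependence on $c$.
- We recover both conclusions under a corrected proximity condition. We also give a condition under which no node is misclassified, whatever $\epsilon$ is.

## 2 Preliminaries

### 2.1 $k$-means clustering for attributed graphs

The graph enters kCAGC only through a filter applied before clustering. As in [1], we work with the filtered features. We write $A_i$ for row $i$ of a matrix $A$, $\|A\|$ for its spectral norm and $\|A\|_F$ for its Frobenius norm.

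Protocol 1 is the algorithm of [3]. In a *projected run*, $\hat A$ is the projection of $A$ onto its top $k$ right singular vectors. In an *unprojected run*, $\hat A=A$.

> **Protocol 1.** Input: a matrix $A$ and a number of clusters $k$.
>
> 1. *Seeding.* Choose centers $\nu_1,\dots,\nu_k$ whose $k$-means cost on $\hat A$ is at most 10 times the optimum.
> 2. *Trimming.* Let $S_r=\{i:\|\hat A_i-\nu_r\|\le\frac13\|\hat A_i-\nu_s\|\text{ for all }s\ne r\}$. Replace $\nu_r$ by the mean of $A$ over $S_r$.
> 3. *Lloyd rounds.* Repeat $Q\ge1$ times: assign each $A_i$ to a nearest center, then replace each center by the mean of its cluster.

Kumar and Kannan [4] analyzed Lloyd rounds by alternating between errors in the centers and errors in the assignment. Awasthi and Sheffet [3] introduced trimming and obtained the error fraction $\epsilon+O(c^{-4})$. For mixture models, Lu and Zhou [5] proved linear convergence, and Gao and Zhang [6] used a loss that charges each mistake the squared distance between the two centers involved.

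We combine the alternation of [4] with the loss of [6]. Our seeding estimates are standard [7], [8]. The statement of our Lemma 3 is essentially that of [3], as is the idea that trimming works because projection barely moves the target means.

### 2.2 The collaborative protocol

Let $X=[X^1,\dots,X^L]$ have $n$ rows, where participant $l$ holds $X^l$.

> **Protocol 2 (kCAGC).**
>
> 1. Participant $l$ makes a projected run on $X^l$ with $\hat k$ clusters.
> 2. The *virtual node* $Y_i$ is the concatenation of the means of the $L$ local clusters containing $i$.
> 3. The participants make an unprojected run on $Y$ with $k$ clusters. Nodes in the same intersection of local clusters form one weighted point and receive one label.

This is the version in the pseudocode and the proof of [1]. Its assumption on initial points is the seeding requirement in step 3.

## 3 The Proposed Analysis

### 3.1 Problem Statement

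Let $T_1,\dots,T_k$ be the target clusters of $X$, with sizes $n_q$ and means $\mu_q$. Let $C_i=\mu_q$ for $i\in T_q$, and put $w_{pq}=n_p^{-1/2}+n_q^{-1/2}$. Define $\mu^l_r$, $\hat C^l$ and $w^l_{rs}$ in the same way from the local target clusters $T^l_1,\dots,T^l_{\hat k}$ of $X^l$. Set
$$\hat C=[\hat C^1,\dots,\hat C^L],\qquad \sigma=\|X-C\|,\qquad \tau=\|X-\hat C\|,\qquad \tau_l=\|X^l-\hat C^l\|\le\tau .$$
Thus $\hat C_i$ is the virtual node of $i$ when every local run is exact. To exclude degenerate cases, we assume $k,\hat k\ge2$ and $\sigma,\tau_l>0$.

*Center separation* means that, for some $c\ge100$ and all $p\neq q$, $r\ne s$ and $l$,
$$\|\mu_p-\mu_q\|\ge c\sqrt k\,\sigma w_{pq},\qquad \|\mu^l_r-\mu^l_s\|\ge c\sqrt{\hat k}\,\tau_l w^l_{rs}.\tag{1}$$

A node $i\in T^l_r$ is *good* for participant $l$ if, for every $s\ne r$, the projection of $X^l_i$ onto the line through $\mu_r^l$ and $\mu_s^l$ is closer to $\mu_r^l$ by at least $\tau_lw^l_{rs}$. Otherwise it is *bad*. These are the local 1-good and 1-bad nodes of [1].

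Define the margin $M_{qp}(x)=\|x-\mu_p\|-\|x-\mu_q\|$. It is 2-Lipschitz and at most $\|\mu_p-\mu_q\|$. The *restricted proximity condition* of [1] requires, for $i\in T_q$ and $p\ne q$,
$$M_{qp}(X_i)\ge\sigma w_{pq}+\frac{2\big(1+O(1/c)\sqrt L\,m_0\big)}{\sqrt{n_q}}\,\tau .\tag{2}$$
Here $m_0^2$ is a ratio of a global to a local cluster size. The $O(1/c)$ term is dropped when no node is bad.

**Claim ([1, Theorem 1]).** *Assume (1) and (2), and let each participant have $\epsilon n$ bad nodes. Then kCAGC misclassifies at most $(L\epsilon+O(1)Lc^{-4})n$ nodes, and none if $\epsilon=0$.*

### 3.2 A counterexample

**Theorem 1.** *For every sufficiently large integer $c$, there are arbitrarily large instances with $L=k=\hat k=2$ that satisfy (1) and both forms of (2), have $\epsilon=0$, and on which kCAGC misclassifies at least $n/(18c^2)$ nodes. All their target clusterings are $k$-means optimal, and $\tau\le\sigma$.*

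*Proof Sketch.* Most nodes lie at $\pm(2,2)$, and each participant sees one coordinate. The points $(5,-1)$ and $(1,-5)$ belong to different global clusters but have the same signs. Hence they fall in the same intersection. Appendix B checks every hypothesis.

The example applies to any method that labels whole intersections. This includes the variant, described in the prose of [1], that represents an intersection by its own mean.

It also locates two gaps in the proof in [1]. That proof treats each intersection as belonging to one target cluster. It then uses an indicator vector to infer that some data point is within $\tau/\sqrt{n_q}$ of the corresponding virtual node. But the spectral norm gives this bound only for the *average* of $X_i-\hat C_i$ over $T_q$. In our example $\tau/\sqrt{n_q}\le2/c$, while two virtual nodes are at distance more than 3 from every data point.

### 3.3 Theoretical analysis

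Let $n_{\min}$ and $n_{\max}$ be the smallest and largest sizes among all global and local target clusters. With $K=21000$, put
$$B=\sqrt{L\hat k+k}\,(\sigma+5\tau),\quad \kappa=\frac{B}{\sqrt k\,\sigma},\quad \lambda=\frac{\kappa B\sqrt{n_{\max}}}{c\,n_{\min}},\quad \Gamma_{pq}=\tau w_{pq}+K\lambda .\tag{3}$$

**Definition 1.** The *virtual proximity condition* holds if, for all $i\in T_q$ and $p\ne q$,
$$M_{qp}(\hat C_i)\ge\Gamma_{pq}.$$
The *pointwise proximity condition* holds if, for all $i\in T_q$ and $p\ne q$,
$$M_{qp}(X_i)\ge\Gamma_{pq}+2\|X_i-\hat C_i\| .$$

The second condition implies the first. To compare them with [1], suppose that $\tau\le\sigma$, as in the discussion there. Then $\kappa\le6(1+L\hat k/k)^{1/2}$. If $L$, $k$, $\hat k$ and $n_{\max}/n_{\min}$ are bounded, we get $\Gamma_{pq}\le(1+O(1/c))\sigma w_{pq}$.

To leading order, this is the margin that [1] tries to deduce for its virtual nodes. Our $O(1/c)$ term carries more parameter dependence than the one in (2). We have not optimized $K$, so the comparison is informative only for very large $c$.

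**Theorem 2.** *Assume (1). Then Protocol 2 has the following guarantees.*

*(a) It misclassifies at most $(101\kappa/c)^2n$ nodes.*

*(b) Suppose that virtual proximity holds and each participant has at most $\epsilon n$ bad nodes. Then it misclassifies at most $(L\epsilon+O(1)Lc^{-4})n$ nodes, where $O(1)$ is an absolute constant. If $\epsilon=0$ and $Q\ge\log_{100}n$, it misclassifies none.*

*(c) If pointwise proximity holds, it misclassifies no node, however many nodes are bad.*

*Proof Sketch.* One estimate controls every run of Protocol 1: accurate centers give an assignment of small loss, and small loss gives accurate means. Applied locally, it shows that $\|Y-C\|_F\le B$. Applied to $Y$, it gives (a) and places the global centers near the $\mu_q$.

Virtual proximity then protects every node that all participants label correctly, so (b) reduces to counting local mistakes. For (c), each participant chooses a nearest center, so $Y_i$ is almost as close to $X_i$ as $\hat C_i$ is, even after a local mistake. Appendix C gives the full proof.

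Since $\kappa\le6\sqrt3$ in Theorem 1, the power $c^{-2}$ in (a) cannot be improved, even under (2) with $\epsilon=0$.

## 4 Conclusion

Proximity of the original nodes, in the form (2), does not survive their replacement by local centers. The guarantee stated for kCAGC therefore fails, and the correct dependence on $c$ under its hypotheses is $c^{-2}$. The stated conclusions hold once the margin is imposed on the virtual nodes. These results do not affect the experiments or the security analysis of [1].

## Appendix A: List of Notations

| Symbols | Description |
|---|---|
| $C,\ \hat C$ | matrices of global and concatenated local target means |
| $Y$ | matrix of computed virtual nodes |
| $\sigma,\ \tau,\ \tau_l$ | spectral norms of $X-C$, $X-\hat C$, $X^l-\hat C^l$ |
| $w_{pq}$ | $n_p^{-1/2}+n_q^{-1/2}$ |
| $M_{qp}$ | margin in favor of $\mu_q$ over $\mu_p$ |
| $B,\ \kappa,\ \lambda,\ \Gamma_{pq}$ | scales defined in (3) |
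| $\Phi,\ E$ | center error and assignment loss (Appendix C) |

## Appendix B: Proof for Theorem 1

**The instance.** Fix integers $c\ge100$ and $h\ge2$, and let $N=(18c^2-2)h$. Each participant holds one coordinate of the following $n=36c^2h$ nodes.

| | $N$ copies | $h$ copies | $h$ copies |
|---|---|---|---|
| $T_1$ | $(2,2)$ | $(5,-1)$ | $(-1,5)$ |
| $T_2$ | $(-2,-2)$ | $(1,-5)$ | $(-5,1)$ |

Join two nodes when their features agree. The normalized Laplacian then annihilates $X$, so the filters of [1] leave $X$ unchanged. The local targets split the nodes by sign. All target clusters have size $n/2$, so $m_0=1$ and every $w_{pq}$ and $w^l_{rs}$ equals $w=2\sqrt{2/n}$.

**Separation.** The global means are $\pm(2,2)$. The matrix $X-C$ has $4h$ nonzero rows, each $\pm(3,-3)$. Thus $\sigma^2=72h$ and $\sigma w=4/c$, and the global inequality in (1) holds with equality.

The local means are $\pm a$, where $a=2+1/(9c^2)$. Comparing with the centers $\pm2$ gives $\tau_l^2\le20h\le\sigma^2/2$. Hence $c\sqrt2\,\tau_lw\le4\le2a$, which is local separation. Also $\tau^2\le\tau_1^2+\tau_2^2\le\sigma^2$.

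**Proximity.** Every local margin is at least $2>\tau_lw$, so $\epsilon=0$. Every global margin is at least $5\sqrt2-3\sqrt2=2\sqrt2$. If measured after projection onto the line through the means, it is $4\sqrt2$. The right side of (2) is at most $8/c+O(c^{-2})$, so (2) holds for large $c$.

**Optimality and the local runs.** Consider the global data or either coordinate. Any two centers of cost at most $200h$ include one within $\sqrt{200h/N}<0.1$ of each location that carries $N$ copies. Since all margins are at least 2, the nearest-center partition is then the target. The targets cost at most $72h$, so they are optimal.

The local seeds cost at most $10\cdot20h$, so they lie within $0.1$ of $\pm2$. Trimming places the $2N$ nodes at $\pm2$ correctly. The other nodes shift each mean by at most $7\cdot4h/N<0.1$. Every local Lloyd round therefore returns the split by sign.

**The errors.** Each of the intersections with signs $(+,-)$ and $(-,+)$ contains $h$ nodes of $T_1$ and $h$ nodes of $T_2$. Whatever labels they receive, at least $2h=n/(18c^2)$ nodes are misclassified. This contradicts exact recovery, and it exceeds $O(c^{-4})n$ as $c\to\infty$. ∎

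## Appendix C: Proof for Theorem 2

### C.1 One run of Protocol 1

In this subsection, $T_r,n_r,\mu_r,w_{rs}$ and $C$ refer to an arbitrary matrix $A$ with $k$ target clusters. Put $Z=A-C$ and $\zeta=\|Z\|$. For a projected run, let $F=\sqrt k\,\zeta>0$. For an unprojected run, let $F$ be any positive number with $F\ge\|Z\|_F$. Assume that, for $r\ne s$,
$$d_{rs}:=\|\mu_r-\mu_s\|\ge cFw_{rs},\qquad c\ge100.\tag{4}$$

In both cases, for every orthogonal projection $\Pi$ of rank at most $k$,
$$\zeta\le F,\qquad\|Z\Pi\|_F\le F,\qquad\|\hat A-C\|_F^2\le5F^2.\tag{5}$$
Only the last bound for a projected run needs proof. Write $\hat A=AP$ and $R=A(I-P)$. By the Eckart–Young theorem, $\hat A$ is a nearest matrix of rank at most $k$ to $A$ in spectral norm, so $\|R\|\le\zeta$. Hence $C(I-P)=R-Z(I-P)$ has norm at most $2\zeta$ and rank at most $k$. The orthogonal decomposition $\hat A-C=ZP-C(I-P)$ gives the bound.

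We track two quantities. For centers $\nu_r=\mu_r+e_r$, the *center error* is
$$\Phi=\sum_rn_r\|e_r\|^2 .$$
For disjoint sets $U_1,\dots,U_k$, call $i\in T_r\setminus U_r$ *wrong*. Put $d_i=d_{rs}$ if $i\in U_s$, and $d_i=\min_{s\ne r}d_{rs}$ if $i$ is unassigned. The *loss* is
$$E=\sum_{i\text{ wrong}}d_i^2 .$$
Let $E'\le E$ be the part contributed by assigned nodes.

**Lemma 1.** *We have $\sum_r|U_r\triangle T_r|/n_r\le E/(cF)^2$. If $E\le320F^2$, then the means of the $U_r$ satisfy*
$$\Phi\le1.1\,\frac{E}{(cF)^2}\,\big(\zeta+\sqrt{E'}\big)^2 .$$

*Proof.* A wrong node contributes $1/n_r$ or $1/n_r+1/n_s$ to the sum. By (4), this is at most $d_i^2/(cF)^2$.

If $E\le320F^2$, it follows that $|U_r|\ge0.968\,n_r$. The rows of $Z$ sum to zero over $T_r$, so the mean $\mu_r+e_r$ of $U_r$ satisfies
$$|U_r|\,e_r=Z^{\mathsf T}(\mathbf 1_{U_r}-\mathbf 1_{T_r})+\sum_{i\in U_r\setminus T_r}(C_i-\mu_r).$$
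By Cauchy–Schwarz, the right side has norm at most $|U_r\triangle T_r|^{1/2}(\zeta+\sqrt{E'})$. Square, divide by $n_r$, sum over $r$, and use $0.968^{-2}<1.1$. ∎

**Lemma 2.** *The centers can be indexed so that trimming has $E\le320F^2$, and every Lloyd round starts with $\Phi\le(360F/c)^2$, has $E\le9F^2$, and ends with $\Phi\le(13F/c)^2$. In every round,*
$$|T_r\cap U_s|\le9\zeta^2/d_{rs}^2\qquad(r\ne s).\tag{6}$$

*Proof.* Whenever $\Phi\le100F^2$, (4) gives
$$\|e_r\|+\|e_s\|\le0.1\,d_{rs},\qquad\|\nu_r-\nu_s\|\ge0.9\,d_{rs}.\tag{7}$$

*Seeding.* Let $V_i$ be a seed nearest to $\hat A_i$, and let $\nu_r$ be a seed nearest to $\mu_r$. Then
$$\sqrt\Phi\le\|V-C\|_F\le(1+\sqrt{10})\|\hat A-C\|_F\le10F.$$
By (7), the $\nu_r$ are distinct, so they index all the seeds.

*Trimming.* If $i\in T_r$ is wrong, some $s\ne r$ has $d_{rs}\ge d_i$ and $\|\hat A_i-\nu_s\|\le3\|\hat A_i-\nu_r\|$. By (7),
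$$\|\hat A_i-\mu_r\|\ge(0.9/4-0.1)d_{rs}\ge d_i/8.$$
Thus $E\le320F^2$ by (5). Lemma 1 gives $\Phi\le352(1+\sqrt{320})^2(F/c)^2\le(360F/c)^2$.

*Lloyd rounds.* Suppose that $\Phi\le(360F/c)^2$, so (7) holds. Let $u_{rs}$ be the unit vector along $\nu_s-\nu_r$. A wrong node $i\in T_r\cap U_s$ satisfies
$$\langle Z_i,u_{rs}\rangle\ge\tfrac12\|\nu_s-\nu_r\|-\|e_r\|\ge d_{rs}/3 .$$
Summing squares over $T_r\cap U_s$ gives (6). All the $u_{rs}$ lie in the span of the $k$ centers, so summing over all wrong nodes gives $E\le9F^2$ by (5). By Lemma 1, the new centers have $\Phi\le1.1\cdot9\cdot16(F/c)^2\le(13F/c)^2$, and the induction continues. ∎

The next lemma is needed only for Theorem 2(b). Good and bad nodes are defined as in Section 3.1, with threshold $\zeta w_{rs}$.

**Lemma 3.** *In a projected run with at most $\epsilon n$ bad nodes, every Lloyd round has at most $(\epsilon+O(c^{-4}))n$ wrong nodes. If $\epsilon=0$, round $t$ has none once $100^t\ge n$.*

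*Proof.* Put $\rho_r=\zeta/\sqrt{n_r}$. We use one observation twice. Let $W$ be a matrix and $v_1,\dots,v_k$ vectors. Suppose each $i$ in some set has indices $r,s$ with $\langle W_i,v_s-v_r\rangle\ge a_i(\rho_r+\rho_s)$, where $a_i\ge0$. Then $a_i\le\max_j|\langle W_i,v_j\rangle|/\rho_j$, so
$$\sum_ia_i^2\le\sum_j\|Wv_j\|^2/\rho_j^2 .\tag{8}$$

*Counting mistakes.* Consider a round that starts with center error $\Phi$. Call $r$ *accurate* if $\|e_r\|\le\rho_r/4$. Let $i\in T_r\cap U_s$ be good, with $r\ne s$ both accurate. Goodness and Pythagoras give
$$\|A_i-\mu_s\|^2-\|A_i-\mu_r\|^2\ge d_{rs}(\rho_r+\rho_s).$$
Expanding $\|A_i-\nu_s\|^2\le\|A_i-\nu_r\|^2$ and using $\|e_r\|\le d_{rs}$, we obtain
$$2\langle Z_i,e_s-e_r\rangle\ge d_{rs}(\rho_r+\rho_s)-2d_{rs}\|e_s\|-\|e_r\|^2\ge\tfrac12d_{rs}(\rho_r+\rho_s).$$
By (8) with $W=Z$ and $v_j=e_j$, these nodes satisfy
$$\sum_id_i^2\le16\Phi.\tag{9}$$
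Since $d_i^2\ge(cF)^2/n$, there are at most $16n\Phi/(cF)^2$ of them.

At most $16\Phi/\zeta^2$ indices are inaccurate. By (6) and (4), each such $r$ is the source or destination of at most $\sum_{s\neq r}18\zeta^2/d_{rs}^2\le18\zeta^2n/(cF)^2$ wrong nodes. Altogether,
$$\#\{\text{good wrong nodes}\}\le304\,n\Phi/(cF)^2.\tag{10}$$
As $\Phi\le(360F/c)^2$, the first assertion follows.

*Exact recovery.* Suppose all nodes are good. Let trimming place $i\in T_r$ in $S_s$, where $s\ne r$. Then
$$\|\hat A_i-\nu_r\|-\|\hat A_i-\nu_s\|\ge\tfrac12\big(\|\hat A_i-\nu_r\|+\|\hat A_i-\nu_s\|\big)\ge0.45\,d_{rs},$$
so $\|\hat A_i-\mu_r\|-\|\hat A_i-\mu_s\|\ge d_{rs}/3$ by (7). The affine function $\|x-\mu_r\|^2-\|x-\mu_s\|^2$ is therefore at least $d_{rs}^2/3$ at $\hat A_i$. It is nonpositive at the good point $A_i$. Subtracting gives
$$\langle R_i,\mu_r-\mu_s\rangle\ge d_{rs}^2/6\ge\tfrac16c\sqrt k\,d_i(\rho_r+\rho_s).$$
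Since $RA^{\mathsf T}=RR^{\mathsf T}$, we have $\|R\mu_j\|=\|RR^{\mathsf T}\mathbf 1_{T_j}\|/n_j\le\zeta\rho_j$. Now (8) with $W=R$ and $v_j=\mu_j$ gives $E'\le36\zeta^2/c^2$. By Lemma 1, trimming ends with
$$\Phi\le1.1\cdot0.032\cdot(1.06\,\zeta)^2<\zeta^2/16 .$$

When $\Phi\le\zeta^2/16$, every index is accurate, so (9) gives $E\le16\Phi\le\zeta^2$. By Lemma 1, the next center error is at most $1.1\cdot64\,\Phi/c^2\le\Phi/100$. Round $t$ therefore starts with $\Phi\le100^{1-t}\zeta^2/16$. By (10), it has fewer than $100^{-t}n$ wrong nodes. ∎

### C.2 From local runs to the global run

**The virtual nodes.** By (1), Lemma 2 applies to participant $l$ with $F_l=\sqrt{\hat k}\,\tau_l$. Put $G=\sqrt{L\hat k}\,\tau$. Then $\sum_lF_l^2\le G^2$ and $G\le B/5$. Since $\kappa\ge1$,
$$\frac{G}{c\sqrt{n_{\min}}}\le\frac{G\sqrt{n_{\max}}}{c\,n_{\min}}\le\frac\lambda5.\tag{11}$$

Write $Y=\hat C+J+H$ as follows. If participant $l$ finally assigns $i\in T^l_r$ to cluster $s$, then $J^l_i=\mu^l_s-\mu^l_r$, and $H^l_i$ is the error of its final center $s$. By Lemma 1, each computed cluster is at most twice as large as its target. Lemma 2 and (11) give
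$$\|J\|_F\le3G,\qquad\|H\|_F\le13\sqrt2\,G/c\le G,\qquad\|H_i\|\le3\lambda .$$
The matrix $\hat C-C$ has rank at most $L\hat k+k$ and norm at most $\sigma+\tau$. Hence $\|Y-C\|_F\le B$.

Let $\bar\mu_q$ be the mean of $Y$ over $T_q$. The last bound gives $\|\bar\mu_q-\mu_q\|\le B/\sqrt{n_q}$.

We also need a second estimate of this difference. A nonzero row of $J^l$ has norm at least $cF_l/\sqrt{n_{\max}}$, and the squared row norms sum to at most $9F_l^2$. Thus the row norms sum to at most $9F_l\sqrt{n_{\max}}/c$. By (11), the mean of $J$ over $T_q$ has norm at most $2\lambda$. The mean of $\hat C-X$ over $T_q$ has norm at most $\tau/\sqrt{n_q}$. Therefore
$$\|\bar\mu_q-\mu_q\|\le\tau/\sqrt{n_q}+5\lambda.\tag{12}$$

**Part (a).** Put $b=c/\kappa$. Global separation reads $\|\mu_p-\mu_q\|\ge bBw_{pq}$, so $\|\bar\mu_p-\bar\mu_q\|\ge(b-1)Bw_{pq}$. Means minimize squared error, so the clustering $T_1,\dots,T_k$ of $Y$ has cost at most $B^2$.

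If $b\ge101$, Lemmas 1 and 2 apply to the unprojected run on $Y$, with $F=B$ and constant $b-1$. They give at most $9n/(b-1)^2\le(101/b)^2n$ wrong nodes. If $b<101$, the asserted bound exceeds $n$.

**The global centers.** Now assume virtual proximity, which holds in both (b) and (c). Since $\lambda\ge B/(b\sqrt{n_{\min}})$,
$$\|\mu_p-\mu_q\|\ge K\lambda\ge\frac K{2b}\,Bw_{pq}.$$
For $b<101$, the right side is at least $101Bw_{pq}$. So for every $b$, Lemma 2 applies to $Y$ with $F=B$ and constant $\max(100,b-1)\ge0.99b$. The centers $\nu_q$ used in any global Lloyd round thus satisfy $\|\nu_q-\bar\mu_q\|\le364\lambda$. By (12),
$$\|\nu_q-\mu_q\|\le\tau/\sqrt{n_q}+369\lambda.$$
Consequently, $i\in T_q$ is labeled correctly whenever
$$M_{qp}(Y_i)>\tau w_{pq}+738\lambda\quad\text{for all }p\ne q.\tag{13}$$

**Part (b).** If every participant labels $i$ correctly, then $J_i=0$ and $\|Y_i-\hat C_i\|\le3\lambda$. Hence $M_{qp}(Y_i)\ge\Gamma_{pq}-6\lambda$, which implies (13). Every global mistake is therefore a local mistake of some participant. Summing Lemma 3 over the $L$ participants proves both assertions.

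**Part (c).** Consider the centers used for assignment in the last local rounds. Let $\Theta_i$ concatenate those chosen by node $i$, and let $\Theta_i'$ concatenate those indexed by its local target clusters. Each participant chooses a nearest center, so $\|X_i-\Theta_i\|\le\|X_i-\Theta_i'\|$.

By Lemma 2 and (11), both $\|\Theta_i'-\hat C_i\|$ and $\|\Theta_i-\hat C_i-J_i\|$ are at most $72\lambda$. Together with $\|H_i\|\le3\lambda$, this gives
$$\|X_i-Y_i\|\le\|X_i-\hat C_i\|+147\lambda .$$
Pointwise proximity now yields $M_{qp}(Y_i)\ge\Gamma_{pq}-294\lambda$, so (13) holds for every node. ∎
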